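\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\plan}[1]{\textsc{Linear-$#1$-Plan}}
\newcommand{\Ch}{\mathsf{Ch}}
\newcommand{\Rec}{\mathsf{Rec}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\loss}{loss}

\title{Exponential Hardness of Discounted Planning\\ with a Known Model and Linear Optimal Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

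\begin{abstract}
A basic question in approximate dynamic programming is: if we know the model, and we are given features whose span contains the optimal value function, can we plan efficiently? For deterministic systems with a finite horizon the answer is yes. The known computational lower bounds for linear optimal values rely on a reward function that is both hidden and noisy.

We show that in the discounted setting the answer is no. Our hard instances are deterministic, have two actions, are described in full by circuits, and have $V^*$ and $Q^*$ exactly linear at every state. Finding a near-optimal action is NP-hard under randomized reductions. Under the Randomized Exponential Time Hypothesis it takes time $\exp(\tilde\Omega(\min(d,H)))$, where $d$ is the feature dimension and $H=1/(1-\gamma)$. Up to logarithmic factors in the exponent, this matches exhaustive search. When the model has $A$ actions and is accessed through exact queries, we also prove an unconditional lower bound of $\exp(\Omega(\min(d,H,A)))$. The proofs use a never-ending game in which the agent bets on pieces of a hidden codeword of an expander code, and the stakes shrink faster than discounting inflates them.
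\end{abstract}

\tableofcontents

\section{Introduction}

Planning in a Markov decision process (MDP) is easy when the states can be listed, but most models of interest have far too many states for that. The standard remedy, which goes back to \cite{BKK63,SS85}, is to look for the value function in the span of a few given features. In the classical form of this problem, the model is known and rewards are discounted.

Provably efficient methods of this kind ask for more than good features. The approximate linear program \cite{SS85,dFVR03} has a constraint for every state-action pair. It has been made tractable by assuming small treewidth \cite{GKPV03}, samples from a distribution that depends on the optimal policy \cite{dFVR04}, or a small set of core states \cite{SS20}. Other algorithms assume that the span is closed under Bellman backups \cite{MRO26,Fan26}, or that it contains the value function of every policy \cite{KZW26}. The minimal assumption is that the span contains the \emph{optimal} value functions. Whether this is enough for efficient planning is an old question, whose history is told in \cite[Section 2]{WSG22}.

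Most of what is known under this assumption concerns finite-horizon MDPs with an unknown model, and there the dividing line is noise. If transitions and rewards are deterministic, polynomial time suffices \cite{WVR17,DLMW20}. If rewards are random, exponentially many samples can be necessary \cite{WAS21,WSG22}. With deterministic transitions and a constant number of actions, polynomially many samples suffice \cite{WAJ21,WSG22}, but random rewards make the problem NP-hard \cite{KLLM22}, and exponentially hard under the Randomized Exponential Time Hypothesis \cite{KLL23}.

These results do not settle the classical problem. The algorithms for deterministic systems rely on a last stage, which a discounted MDP does not have. The reductions of \cite{KLLM22,KLL23} use rewards whose means depend on a satisfying assignment, so they never write the model down and only imitate its noisy oracle. The authors of \cite{WSG22} point out that their lower bound for few actions does not immediately extend to discounting, even with noise. This leaves open whether a known, deterministic, discounted MDP with linear optimal values can be solved in polynomial time.

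\section{Our Contributions}

We answer this question negatively, with lower bounds that nearly match exhaustive search. We first fix the definitions.

\subsection{Preliminaries}

\paragraph{Discounted MDPs.} A deterministic discounted MDP has a finite state space $\Scal$, actions $[A]=\{1,\dots,A\}$, a transition function $P:\Scal\times[A]\to\Scal$, a reward function $r:\Scal\times[A]\to[0,1]$, and a discount factor $\gamma=1-1/H$. The integer $H\ge2$ is the \emph{effective horizon}. The optimal value functions take values in $[0,H]$ and are the unique solution of the Bellman equations
\[
Q^*(s,a)=r(s,a)+\gamma V^*(P(s,a)),\qquad V^*(s)=\max_a Q^*(s,a).
\]
We say that $V^*$ is \emph{linear} in features $\psi(s)\in[-H,H]^d$ if there is $\theta\in[-1,1]^d$ with $V^*(s)=\langle\psi(s),\theta\rangle$ for all $s$. Linearity of $Q^*$ in features $\psi(s,a)$ is defined in the same way. An action $a$ is \emph{$\varepsilon$-good} at $s$ if $Q^*(s,a)\ge V^*(s)-\varepsilon H$. Thus $\varepsilon$ is measured relative to the whole range of values.

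\paragraph{Computational Problem.} The planner receives the entire model as input. States are bit strings of a given length, and numbers are exact rationals. Below, $\varepsilon_0>0$ is a small absolute constant, fixed in Section~\ref{sec:sat}.

\begin{center}
\begin{minipage}{0.9\textwidth}
\hrulefill\\[4pt]
\textbf{Complexity problem}\quad\plan{A}\\[3pt]
\begin{tabular}{@{}p{0.12\linewidth}@{}p{0.87\linewidth}}
\textit{Input:} & The effective horizon $H$ in unary, a state $s_0$, and Boolean circuits computing $P$, $r$ and $d$-dimensional features $\psi$ for a deterministic MDP with $A$ actions.\\
\textit{Promise:} & Both $V^*$ and $Q^*$ are linear in $\psi$.\\
\textit{Goal:} & Output an action that is $\varepsilon_0$-good at $s_0$, with probability at least $2/3$.
\end{tabular}\\[4pt]
\vphantom{.}\hrulefill
\end{minipage}
\end{center}

We ask only for one action. The lower bounds therefore also apply to computing a near-optimal policy, and to estimating $V^*$ at given states.

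\subsection{Exponential lower bounds for discounted planning}

Our quantitative results use the following standard hypothesis \cite{DHM14}.

\begin{definition}[Randomized Exponential Time Hypothesis (rETH)]
For some $c_0>0$, satisfiability of 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses cannot be decided in time $2^{c_0\nu}$ by a randomized algorithm with error probability $1/3$.
\end{definition}

Write $L$ for the length of the input. Our main result is the following.

\begin{theorem}[Known model, two actions]\label{thm:main}
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves \plan{2}. Moreover, there is a constant $C$ such that, under rETH, no randomized algorithm solves it in time $\exp(k/\log^C k)\cdot\poly(L)$, where $k=\min(d,H)$.
\end{theorem}

The bound is tight in both parameters up to logarithmic factors in the exponent, because searching over action sequences or over parameters takes time $\exp(O(\min(H,d\log(dH))))\cdot\poly(L)$ (Appendix~\ref{app:upper}). It also separates discounting from a finite horizon. With a finite horizon $H$ the same problem takes polynomial time, and even with noisy rewards the dependence on the horizon is only $\exp(\tilde O(\sqrt H))$ \cite[Appendix B]{KLL23}. One cannot use those algorithms by truncating the discounted MDP, since the truncated values are only approximately linear.

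With more actions, the logarithmic factors in the lower bound disappear, and the proof needs no probabilistically checkable proofs.

\begin{theorem}[Known model, many actions]\label{thm:many}
Under rETH, there is a constant $c>0$ such that no randomized algorithm solves \plan{A}, with $A$ part of the input, in time $2^{c\min(d,H,A)}\cdot\poly(L)$.
\end{theorem}

The same construction gives an unconditional bound when the model is unknown. In the \emph{exact query model}, the algorithm knows $\Scal$, $A$, $H$ and all the features. A query is an arbitrary pair $(s,a)$, and the answer is the exact pair $(P(s,a),r(s,a))$.

\begin{theorem}[Exact queries]\label{thm:query}
There is a constant $c>0$ such that the following holds for all $A\ge2$ and $d,H\ge1/c$. Suppose an algorithm makes at most $q$ exact queries and, on every deterministic MDP with linear $V^*$, outputs with probability at least $2/3$ an action $a$ satisfying $Q^*(s_0,a)\ge V^*(s_0)-c\min(d,H)$. Then $q\ge2^{c\min(d,H,A)}$. The same holds with linear $Q^*$ in place of linear $V^*$.
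\end{theorem}

Thus the polynomial guarantee of Wen and Van Roy \cite{WVR17} for deterministic systems has no discounted counterpart. For two actions, $O(d^2H\log d)$ exact queries do suffice (Appendix~\ref{app:upper}). So Theorem~\ref{thm:main} gives an exponential gap between queries and computation in an environment with no randomness.

Two questions remain. One is whether the logarithmic factors in Theorem~\ref{thm:main} can be removed. The other is whether hardness persists for factored MDPs, where transitions and features depend on few state variables each. Our transition circuits are not local in this sense. We also note that our constants are very large, and we have not tried to optimize them.

\paragraph{Related Work.} Hard instances in which a hidden signal decays geometrically are due to \cite{WAS21}. That bound extends to discounting, but it uses random rewards and exponentially many actions. Games played in rounds on a hidden string appear in \cite{WSG22}. We use two devices from the finite-horizon computational lower bounds: reducing from \textsc{Unique-Sat} by making the agent name a wrong variable in a violated constraint \cite{KLLM22}, and using a gap instance to force many such concessions in each round \cite{KLL23}. The latter paper proves a bound of $\exp(\tilde\Omega(\min(d,H)^{1/4}))$, and a bound of $\exp(\tilde\Omega(\sqrt H))$ when $d$ is quasi-polynomial in $H$.

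The closest noise-free result is a query lower bound of \cite{WAJ21} for undiscounted total cost with no bound on the horizon. Discounting is also known to make batch problems harder \cite{AJX20,Zan21}, but there the data cannot be chosen adaptively. Succinctly described MDPs are hard in general \cite{MGLA00}, and their value functions need not have small representations \cite{AAK02}. Those results do not cover instances that come with features spanning $V^*$.

\paragraph{Remainder of this paper.} Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:lower} gives the construction and proves the three theorems. Appendices~\ref{app:code} and~\ref{app:refuter} build the code and the satisfiability gadgets from standard tools. Appendix~\ref{app:upper} proves the upper bounds.

\section{Proof Overview}\label{sec:overview}

We want an MDP that can be written down efficiently, but whose parameter $\theta$ encodes the solution of a hard search problem. With a finite horizon, whatever value remains at the last stage must be paid as a reward. Since that value depends on $\theta$, the reward function has to know $\theta$. A discounted MDP can postpone the payment forever. However, postponing by one step multiplies the amount owed by $1/\gamma$. The part of the value that depends on $\theta$ must therefore shrink at least this fast, whatever the agent does.

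\paragraph{Betting Game.} There is a hidden string $x=(x_1,\dots,x_n)$ over a constant-size alphabet. A state holds a table of stakes, where $f(v,\sigma)$ is the amount bet on the event $x_v=\sigma$. The \emph{worth} of the table is $\sum_v f(v,x_v)$, which is linear in $O(n)$ features. Each move preserves the worth, up to a known payment, if the agent answers truthfully about $x$. No answer increases it. This is exactly the Bellman equation, and the moves can be carried out without knowing $x$.

\paragraph{Shrinking the Stakes.} In each round, the agent first commits to at most one symbol per position. Next, the MDP repeatedly points to two bets that cannot both be right, and the agent gives one up. The string $x$ contains a probabilistically checkable proof, so such a pair exists as long as $n/256$ bets remain. The only exception is when the bets reveal the solution. In that case the MDP computes $\theta$ itself and pays what it owes.

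These challenges make the table sparse. They do not reduce the stakes that survive, and the agent may protect the same few bets forever. To deal with this, we let $x_v$ be the local view at vertex $v$ of a codeword of an expander code. A wrong view differs from $x_v$ on a quarter of its edges. So a bet on a view can be rewritten as bets on its edges, held by the neighboring vertices, plus a remainder at most $3/4$ as large. For a sparse table, the part passed to the neighbors has small Euclidean norm, by the expansion argument familiar from decoding such codes \cite{SS96,Zem01}. The norm of the stakes therefore falls by a constant factor in $O(n)$ steps, which outpaces a discount factor of $1-\Theta(1/n)$.

\paragraph{Rounding.} The game never ends, so the stakes must stay on a finite grid. Simply rounding a stake would change the worth by an amount that depends on $x$. Instead, an agent that wants to keep a bet must raise it to the next grid point and pay the difference. This costs nothing overall when the bet is right, and a wrong bet can be dropped for free.

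\section{Lower Bound Construction}\label{sec:lower}

All three theorems follow from one construction, whose input is the following object.

\begin{definition}[Refuter]
Let $y\in(\{0,1\}^\ell)^n$. An \emph{$A$-refuter} for $y$ is a pair of maps $(\Ch,\Rec)$, called challenge and recovery. They are defined on pairs $(S,z)$ with $S\subseteq[n]$, $|S|\ge n/256$ and $z\in(\{0,1\}^\ell)^S$. The challenge is a tuple $\Ch(S,z)=(v_1,\dots,v_A)\in S^A$, with repetitions allowed. For every $(S,z)$, one of the following must hold:
\begin{enumerate}
\item $\Rec(S,z)=y$;
\item $\Rec(S,z)=\bot$, and $z_{v_a}\ne y_{v_a}$ for some $a\in[A]$.
\end{enumerate}
We say that $y$ \emph{carries the bit} $\beta$ if every symbol $y_v$ has first bit $\beta$.
\end{definition}

\begin{proposition}\label{prop:main}
For every constant $\ell_0$ there are constants $\ell\ge\ell_0$ and $K$ such that, given $N$, one can compute in time $\poly(N)$ an integer $n\in[N,9N]$ with the following property. Let $A\ge2$ and $H\ge16n(K+2)$. Let $y\in(\{0,1\}^\ell)^n$ carry the bit $\beta$, and let $(\Ch,\Rec)$ be an $A$-refuter for $y$. Then there is a deterministic MDP with $A$ actions, effective horizon $H$ and a state $s_0$ such that:
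\begin{enumerate}
\item[(i)] $V^*$ and $Q^*$ are linear in features of dimension $d=nK+1$.
\item[(ii)] Every action $a$ with $Q^*(s_0,a)\ge V^*(s_0)-n/4$ satisfies $\one{a\neq1}=\beta$.
\item[(iii)] Circuits for $P$, $r$ and $\psi$ can be computed from $N,H,A$ and circuits for $\Ch$ and $\Rec$, without knowing $y$. The time is polynomial in $N,H,A$ and the sizes of those circuits.
\end{enumerate}
\end{proposition}

\subsection{From refuters to MDPs}

\paragraph{The Code.} Let $\Delta=2^\ell$, and identify $\{0,1\}^\ell$ with the field $\F$ of size $\Delta$. Let $\Sigma$ be the set of polynomials over $\F$ of degree less than $3\Delta/4$, and let $K=|\Sigma|$. We call the elements of $\Sigma$ \emph{views}. Write $\agr(\sigma,\sigma')$ for the fraction of $k\in\F$ with $\sigma(k)=\sigma'(k)$. Distinct views have $\agr(\sigma,\sigma')<3/4$.

A \emph{port} is a pair $(v,k)\in[n]\times\F$. A \emph{matching} is an involution on a subset of the ports, possibly with fixed points. We write $(v,k)\sim(u,l)$ when it maps $(v,k)$ to $(u,l)$. Ports outside the subset are \emph{unmatched}. The next lemma, proved in Appendix~\ref{app:code}, gives a Tanner code \cite{Tan81,SS96} that stores one message symbol at every vertex.

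\begin{lemma}\label{lem:code}
For every constant $\ell_0$ there is a constant $\ell\ge\max(\ell_0,4)$ with the following property. Given $N$, one can compute in time $\poly(N)$ an integer $n\in[N,9N]$, a matching, points $k_1,\dots,k_n\in\F$, and a linear map $y\mapsto x$ from $\F^n$ to $\Sigma^n$, such that:
\begin{enumerate}
\item[(a)] For every $y$ and $v$, we have $x_v(k_v)=y_v$. Also $x_v(k)=x_u(l)$ if $(v,k)\sim(u,l)$, and $x_v(k)=0$ if $(v,k)$ is unmatched.
\item[(b)] Let $G_{vu}$ be $1/\Delta$ times the number of ports of $v$ matched to ports of $u$. Then $\|Gm\|_2\le\|m\|_2/16+\|m\|_1/\sqrt n$ for all $m\in\mathbb R^n$.
\end{enumerate}
\end{lemma}

From now on, $x$ is the encoding of the string $y$ in Proposition~\ref{prop:main}.

\paragraph{Tables.} A \emph{table} is a function $f:[n]\times\Sigma\to\mathbb Q_{\ge0}$, and $f(v,\cdot)$ is its row $v$. Its worth and its norm are
\[
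W(f)=\sum_{v}f(v,x_v),\qquad \|f\|=\Big(\sum_v\max_\sigma f(v,\sigma)^2\Big)^{1/2}.
\]
By Cauchy--Schwarz, $0\le W(f)\le\sqrt n\,\|f\|$. A table is \emph{admissible} if its entries are integer multiples of $1/\Delta$ and $\|f\|\le14\sqrt n$. There are finitely many admissible tables, and each is described by $O(n\log n)$ bits.

\paragraph{Rounds.} A round has $T=n(K+2)$ steps. Put $g=\gamma^T$. Since $H\ge16T$, we have $15/16\le g<1$. A round starts from an admissible table. Each step updates the table according to the action taken, and specifies a \emph{payment} $p$ to the agent, which is $0$ unless stated otherwise. There are three stages.

\begin{enumerate}
\item \emph{Commit ($nK$ steps).} There is one step for each pair $(v,\sigma)$, in a fixed order. It asks whether $x_v=\sigma$.
\begin{itemize}
\item Action $1$ means yes. The entry $f(v,\sigma)$ is raised to $g\lceil f(v,\sigma)/g\rceil$, and the rest of row $v$ is set to zero. The payment is minus the amount of the raise.
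\item Every other action means no. The entry $f(v,\sigma)$ is set to zero.
\end{itemize}
After this stage each row has at most one nonzero entry. For such a table, let $m_v$ be the maximum of row $v$ and let $S=\{v:m_v>0\}$. For $v\in S$, let $c_v$ be the view with $f(v,c_v)=m_v$. For $v\notin S$, put $c_v=0$.

\item \emph{Challenge ($n$ steps).} At each step, compute $S$ and the views $c_v$ from the current table. If $|S|<n/256$, nothing happens. Otherwise the step is \emph{active}. We put $z_v=c_v(k_v)$ for $v\in S$ and $(v_1,\dots,v_A)=\Ch(S,z)$. Action $a$ sets row $v_a$ to zero.

\item \emph{Spread ($n$ steps).} Let $f$ be the table at the start of this stage, with its values $m_v$ and views $c_v$. Define
\begin{align}
f^+(v,\sigma)&=m_v\Big(\one{\sigma=c_v}+\frac34-\agr(\sigma,c_v)\Big)+\frac1\Delta\sum_{k:\,(v,k)\sim(u,l)}m_u\,\one{\sigma(k)=c_u(l)},\label{eq:plus}\\
\Lambda&=\frac34\|m\|_1-\frac1\Delta\sum_{(v,k)\text{ unmatched}}m_v\,\one{c_v(k)=0}.\label{eq:lambda}
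\end{align}
The sum in \eqref{eq:plus} runs over the matched ports $(v,k)$ of $v$, and $(u,l)$ is the partner of $(v,k)$. Whatever the actions are, the table after step $j$ of this stage is $(1-j/n)f+(j/n)f^+$. Each of the $n$ payments is $-\Lambda/n$.
\end{enumerate}

\paragraph{States and Transitions.} Apart from $s_0$, a state is a tuple $s=(f_0;a_1,\dots,a_t)$, where $f_0$ is admissible and $0\le t<T$. Its \emph{current table} $f_t$ is obtained by playing $a_1,\dots,a_t$ from $f_0$. The \emph{default transition} $P_0(s,a)$ appends $a$ to the list. If this completes the round, with final table $f_T$, then $P_0(s,a)$ is instead the state with table $f_T/g$ and an empty list. Claim~\ref{clm:closed} shows that $f_T/g$ is admissible.

For $b\in\{0,1\}$, let $f^{(b)}(v,\sigma)$ be $1$ if the first bit of $\sigma(k_v)$ is $b$, and $0$ otherwise. These two tables are admissible. From $s_0$, action $1$ starts a round with table $f^{(0)}$, and every other action starts a round with table $f^{(1)}$.

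\paragraph{Rewards.} The \emph{default reward} at $s_0$ is $1/2$. At $s=(f_0;a_1,\dots,a_t)$ it is
\[
r_0(s,a)=\frac12+\frac13\gamma^{-t}p,
\]
where $p$ is the payment for action $a$. We will show that the optimal value function is
\begin{equation}\label{eq:U}
U(s)=\frac H2+\frac13\gamma^{-t}W(f_t),\qquad U(s_0)=\frac H2+\frac{\gamma n}3.
\end{equation}

\paragraph{Solved States.} A state is \emph{solved} if its next step is an active challenge with $\Rec(S,z)\ne\bot$. At a solved state we set $P(s,a)=s$ and $r(s,a)=U(s)/H$ for all $a$. This reward can be computed from the state, because there $\Rec(S,z)=y$. At every other state we set $P=P_0$ and $r=r_0$.

\subsection{Linear Value Function}

We first check that the game stays inside the state space, for every sequence of actions.

\begin{claim}\label{clm:closed}
In a round that starts from an admissible table, every table is nonnegative and has norm at most $15\sqrt n$, and every payment lies in $[-1,1]$. Moreover, $f_T/g$ is admissible.
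\end{claim}

\begin{proof}
Consider one row during the commit stage. If all answers are no, the row ends at zero. The first yes leaves at most one nonzero entry. That entry is a multiple of $g$ and exceeds its old value by less than $g<1$. Later questions about this row concern entries equal to zero. A later no therefore changes nothing, and a later yes sets the row to zero. So no row maximum ever exceeds its initial value by more than $1$, and the norm stays at most $14\sqrt n+\sqrt n$. The payments lie in $[-1,0]$, and at the end of the stage all entries are multiples of $g$.

The challenge stage only sets rows to zero. Each active step removes an element of $S$, so after $n$ steps $|S|<n/256$. At that point
\begin{equation}\label{eq:sparse}
\|m\|_2\le15\sqrt n,\qquad \|m\|_1\le\sqrt{|S|}\,\|m\|_2\le\frac{\sqrt n}{16}\|m\|_2\le n .
\end{equation}

Now consider the spread stage. The factor multiplying $m_v$ in \eqref{eq:plus} equals $3/4$ if $\sigma=c_v$. Otherwise it equals $3/4-\agr(\sigma,c_v)\in[0,3/4]$. Hence $0\le f^+(v,\sigma)\le\frac34m_v+(Gm)_v$. Lemma~\ref{lem:code}(b) and \eqref{eq:sparse} give
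\[
\|f^+\|\le\frac34\|m\|_2+\|Gm\|_2\le\Big(\frac34+\frac1{16}+\frac1{16}\Big)\|m\|_2\le\frac78\cdot15\sqrt n .
\]
The intermediate tables are convex combinations of $f$ and $f^+$, so they satisfy the claimed bounds. In \eqref{eq:lambda}, $\Lambda$ is the difference of two numbers in $[0,\|m\|_1]$, so $|\Lambda|/n\le1$.

Finally, $f_T=f^+$. Its entries are multiples of $g/\Delta$, because $4$ divides $\Delta$. Also $\|f^+/g\|\le\frac{16}{15}\cdot\frac78\cdot15\sqrt n=14\sqrt n$. So $f_T/g$ is admissible.
\end{proof}

Since $\gamma^{-t}\le16/15$, the default rewards lie within $16/45$ of $1/2$. Since $0\le W(f_t)\le15n$, we have $H/2\le U(s)\le H/2+16n/3\le H$. So all rewards lie in $[0,1]$, and the MDP is well defined.

For a step that takes a table $f$ to a table $f'$ with payment $p$, define
\[
\loss(s,a)=W(f)-W(f')-p .
\]
At the last step of a round, $f'$ here means $f_T$, before the division by $g$.

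\begin{claim}\label{clm:loss}
At every unsolved state $s\ne s_0$, we have $\min_a\loss(s,a)=0$.
\end{claim}

\begin{proof}
Consider the commit step for $(v,\sigma)$, and let $\delta\ge0$ be the raise that a yes would cause. The loss of yes is $(f(v,x_v)+\delta)\one{x_v\ne\sigma}$. The loss of no is $f(v,\sigma)\one{x_v=\sigma}$. Both are nonnegative, and one of them is zero.

An inactive challenge step has loss zero. In an active one, action $a$ has loss $m_{v_a}\one{c_{v_a}=x_{v_a}}\ge0$. The state is unsolved, so some challenged vertex $v$ has $c_v(k_v)=z_v\ne y_v=x_v(k_v)$. Then $c_v\ne x_v$, and the action that names $v$ has loss zero.

For the spread stage, it suffices to show that $W(f^+)=W(f)+\Lambda$. Evaluate \eqref{eq:plus} at $\sigma=x_v$ and sum over $v$. The first terms add up to
\[
W(f)+\frac34\|m\|_1-\frac1\Delta\sum_{\text{all ports }(v,k)}m_v\one{x_v(k)=c_v(k)}.
\]
For the second terms, use that $x_v(k)=x_u(l)$ when $(v,k)\sim(u,l)$, and that the matching permutes the matched ports. They add up to
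\[
\frac1\Delta\sum_{(u,l)\text{ matched}}m_u\one{x_u(l)=c_u(l)}.
\]
The matched ports cancel between the two displays. On an unmatched port $x_v(k)=0$, so what remains is $W(f)+\Lambda$.
\end{proof}

\begin{lemma}\label{lem:value}
At every state $s$, we have $U(s)=\max_a\{r(s,a)+\gamma U(P(s,a))\}$. Hence $V^*=U$.
\end{lemma}

\begin{proof}
At a solved state, every action gives $U(s)/H+\gamma U(s)=U(s)$.

Let $s=(f_0;a_1,\dots,a_t)$ be unsolved, and let action $a$ produce the table $f_{t+1}$ and the payment $p$. Then $U(P(s,a))=H/2+\frac13\gamma^{-(t+1)}W(f_{t+1})$. This also holds at the end of a round, because $W(f_T/g)=\gamma^{-T}W(f_T)$. Using $1/2+\gamma H/2=H/2$, we get
\[
r(s,a)+\gamma U(P(s,a))=\frac H2+\frac13\gamma^{-t}\big(p+W(f_{t+1})\big)=U(s)-\frac13\gamma^{-t}\loss(s,a).
\]
By Claim~\ref{clm:loss}, the maximum over $a$ is $U(s)$.

Finally, $W(f^{(b)})=n\one{b=\beta}$, because $y$ carries $\beta$. So an action at $s_0$ that leads to $f^{(b)}$ satisfies
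\begin{equation}\label{eq:start}
r(s_0,a)+\gamma U(P(s_0,a))=\frac H2+\frac{\gamma n}{3}\one{b=\beta},
\end{equation}
and the maximum over $a$ is $U(s_0)$. The state space is finite and $\gamma<1$, so the Bellman equation has a unique solution.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Index the coordinates by $\{0\}\cup([n]\times\Sigma)$, and let $e_0$ be the unit vector of coordinate $0$. Set
\[
\theta=\big(1,(\one{x_v=\sigma})_{v,\sigma}\big),\qquad
\psi(s)=\Big(\frac H2,\ \frac13\gamma^{-t}f_t\Big),\qquad
\psi(s_0)=\Big(\frac H2+\frac{\gamma n}3\Big)e_0,
\]
and $\psi(s,a)=r(s,a)e_0+\gamma\psi(P(s,a))$. All feature entries lie in $[0,H]$. By Lemma~\ref{lem:value}, $V^*(s)=\langle\psi(s),\theta\rangle$, and therefore $Q^*(s,a)=\langle\psi(s,a),\theta\rangle$. This proves (i). Part (ii) follows from \eqref{eq:start}, since $\gamma n/3>n/4$.

For (iii), encode states as bit strings of a fixed polynomial length. Strings that encode no state can be recognized in polynomial time. We make them absorbing, with reward $0$ and feature vector $0$, which preserves (i). To evaluate $P$, $r$ or $\psi$, we replay at most $T$ steps, using $\Ch$ and rationals of polynomial bit length. At an active challenge we also call $\Rec$. If it returns a string, we encode that string by Lemma~\ref{lem:code} and evaluate \eqref{eq:U}. Nothing else depends on $y$.
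\end{proof}

\subsection{Planning algorithm to SAT algorithm}\label{sec:sat}

Let $\Phi$ be a 3-CNF formula with $\nu$ variables and $O(\nu)$ clauses. Choose $j\in\{2,\dots,\nu+1\}$ uniformly. Let $h:\F_2^\nu\to\F_2^j$ be an affine map given by a uniformly random Toeplitz matrix and a uniformly random shift. This family is pairwise independent. By the isolation lemma of Valiant and Vazirani \cite{VV86}, if $\Phi$ is satisfiable, then with probability at least $1/(8\nu)$ exactly one assignment $w^*$ satisfies both $\Phi$ and $h(w^*)=0$. In that case we say that $h$ \emph{isolates} $w^*$.

The next proposition is proved in Appendix~\ref{app:refuter}.

\begin{proposition}\label{prop:refuter}
There are constants $\ell_0\ge5$ and $c_1$ such that the following holds for every constant $\ell\ge\ell_0$ and all large $\nu$. Suppose that either
\[
\text{(a)}\ \ A=2\text{ and }n\ge\nu\log^{c_1}\nu,\qquad\text{or}\qquad\text{(b)}\ \ A=n\ge\nu .
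\]
Given $\Phi$, $h$, $n$ and $i\in[\nu]$, a randomized algorithm outputs two circuits in time $\poly(n)$. If $h$ isolates $w^*$, then with probability at least $1-2^{-n}$ these circuits form an $A$-refuter for some $y\in(\{0,1\}^\ell)^n$ that carries the bit $w^*_i$.
\end{proposition}

Take $\ell$ and $K$ from Proposition~\ref{prop:main} for this $\ell_0$, and fix $\varepsilon_0=1/(64(K+2))$.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:many}]
For Theorem~\ref{thm:main}, take $N=\lceil\nu\log^{c_1}\nu\rceil$ and use case (a). For Theorem~\ref{thm:many}, take $N=\nu$ and use case (b). Let $n\in[N,9N]$ be given by Proposition~\ref{prop:main}, and put $H=16n(K+2)$. Then $\varepsilon_0H=n/4$. Given a planner, we test $\Phi$ as follows.

\paragraph{Algorithm.} Sample $h$. For each $i\in[\nu]$, run the algorithm of Proposition~\ref{prop:refuter} and pass its circuits to the construction of Proposition~\ref{prop:main}(iii). Run the planner on the result $O(\log\nu)$ times, stopping any run that exceeds the planner's time bound. Set $w_i=0$ if most runs return action $1$, and $w_i=1$ otherwise. Accept if $w$ satisfies $\Phi$. Repeat the whole trial $32\nu$ times, and reject if no trial accepts.

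\paragraph{Correctness.} An unsatisfiable formula is never accepted. Suppose that $\Phi$ is satisfiable and that $h$ isolates $w^*$. With probability at least $1-\nu2^{-n}$, all $\nu$ refuters are valid, so all $\nu$ instances satisfy the promise. By Proposition~\ref{prop:main}(ii), each run on instance $i$ then reveals $w_i^*$ with probability at least $2/3$. With enough repetitions, $w=w^*$ with probability at least $3/4$. Thus, for large $\nu$, each trial accepts with probability at least $1/(16\nu)$. Some trial accepts with probability at least $1-e^{-2}>2/3$.

\paragraph{Running Time.} We make $\poly(\nu)$ calls to the planner, on inputs of length $\poly(\nu)$. A polynomial-time planner for two actions would therefore give $\mathrm{NP}=\mathrm{RP}$. In case (a), both $d$ and $H$ are $\Theta(\nu\log^{c_1}\nu)$. The running time in Theorem~\ref{thm:main}, with $C=c_1+1$, would then decide satisfiability in time $2^{o(\nu)}$. In case (b), $\min(d,H,A)=n\le9\nu$. The running time in Theorem~\ref{thm:many}, with $c=c_0/10$, would then decide it in time $2^{0.9c_0\nu}\poly(\nu)$. Both contradict rETH.
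\end{proof}

\subsection{Exact Queries}

For the unconditional bound, we take $y$ at random.

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Let $N=\lfloor\min(d,H)/(144(K+2))\rfloor$, and take $n\in[N,9N]$ from Proposition~\ref{prop:main}. Then $H\ge16n(K+2)$ and $d\ge nK+1$. We pad the features with zeros to dimension $d$. Put $A'=\min(A,\lceil n/256\rceil)$. For a small enough constant $c$, we have $N\ge1$, $n/4\ge c\min(d,H)$ and $A'\ge c\min(d,H,A)$.

Draw $\beta$ uniformly, and draw $y$ uniformly among the strings that carry $\beta$. Let $\Ch(S,z)$ list the $A'$ smallest elements of $S$, repeated to fill the $A$ places. Let $\Rec(S,z)=y$ if $z$ agrees with $y$ on all these elements, and let $\Rec(S,z)=\bot$ otherwise. This is a refuter for $y$. Write $M_y$ for the resulting MDP and $U_y$ for the function \eqref{eq:U}.

The map $\Ch$ does not depend on $y$. Hence neither do the state space, the features $\psi(s)$, or the default dynamics $(P_0,r_0)$. The MDP $M_y$ differs from the default dynamics only at solved states. Given $\beta$, each symbol of $y$ has $\ell-1\ge4$ independent uniform bits. So any fixed state is solved with probability at most $16^{-A'}$.

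Run the algorithm for at most $q$ queries on the default dynamics. Its queries and its output are independent of $y$, so the output satisfies $\one{a\ne1}=\beta$ with probability at most $1/2$. With the same random coins, its run on $M_y$ is identical unless one of these queries is at a solved state. By Proposition~\ref{prop:main}(ii) and a union bound,
\[
\frac23\le\frac12+q\cdot16^{-A'},
\]
and therefore $q\ge2^{A'}$. This proves the statement for linear $V^*$.

For linear $Q^*$, we need state-action features that do not depend on $y$, so we modify the MDP. The values $U_y(s)$, over all $y$ and $s$, form a finite set. For each $u$ in this set, add an absorbing state $[u]$ with reward $u/H$. At every original state $s$, action $a$ now gives reward $r_0(s,a)$. It leads to $s'=P_0(s,a)$ if $s'$ is unsolved, and to $[U_y(s')]$ if $s'$ is solved. Define
\[
Q(s,a)=r_0(s,a)+\gamma U_y(P_0(s,a)),\qquad Q([u],a)=u .
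\]
By Lemma~\ref{lem:value}, $\max_{a'}Q(s',a')=U_y(s')$ at every unsolved $s'$. So $Q$ satisfies the Bellman equations of the new MDP, and $Q^*=Q$. It is linear in the features $r_0(s,a)e_0+\gamma\psi(P_0(s,a))$ and $ue_0$, which do not depend on $y$. The action values at $s_0$ are still given by \eqref{eq:start}. A query $(s,a)$ departs from the default dynamics only if $P_0(s,a)$ is solved, so the same union bound applies.
\end{proof}

\begin{thebibliography}{DLMW20}
\small

\bibitem[AAK+02]{AAK02} E.~Allender, S.~Arora, M.~Kearns, C.~Moore and A.~Russell. A note on the representational incompatibility of function approximation and factored dynamics. \emph{NIPS}, 2002.

\bibitem[AJX20]{AJX20} P.~Amortila, N.~Jiang and T.~Xie. A variant of the Wang--Foster--Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.

\bibitem[BKK63]{BKK63} R.~Bellman, R.~Kalaba and B.~Kotkin. Polynomial approximation---a new computational technique in dynamic programming: allocation processes. \emph{Mathematics of Computation}, 1963.

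\bibitem[BS08]{BS08} E.~Ben-Sasson and M.~Sudan. Short PCPs with polylog query complexity. \emph{SIAM Journal on Computing}, 2008.

\bibitem[dFVR03]{dFVR03} D.~P.~de Farias and B.~Van Roy. The linear programming approach to approximate dynamic programming. \emph{Operations Research}, 2003.

\bibitem[dFVR04]{dFVR04} D.~P.~de Farias and B.~Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. \emph{Mathematics of Operations Research}, 2004.

\bibitem[DHM+14]{DHM14} H.~Dell, T.~Husfeldt, D.~Marx, N.~Taslaman and M.~Wahl\'en. Exponential time complexity of the permanent and the Tutte polynomial. \emph{ACM Transactions on Algorithms}, 2014.

\bibitem[Din07]{Din07} I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 2007.

\bibitem[DLMW20]{DLMW20} S.~S.~Du, J.~D.~Lee, G.~Mahajan and R.~Wang. Agnostic Q-learning with function approximation in deterministic systems: near-optimal bounds on approximation error and sample complexity. \emph{NeurIPS}, 2020.

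\bibitem[Fan26]{Fan26} C.~Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.

\bibitem[FGL+96]{FGL96} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra and M.~Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{Journal of the ACM}, 1996.

\bibitem[GKPV03]{GKPV03} C.~Guestrin, D.~Koller, R.~Parr and S.~Venkataraman. Efficient solution algorithms for factored MDPs. \emph{Journal of Artificial Intelligence Research}, 2003.

\bibitem[HLW06]{HLW06} S.~Hoory, N.~Linial and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the AMS}, 2006.

\bibitem[KLLM22]{KLLM22} D.~Kane, S.~Liu, S.~Lovett and G.~Mahajan. Computational-statistical gaps in reinforcement learning. \emph{COLT}, 2022.

\bibitem[KLL+23]{KLL23} D.~Kane, S.~Liu, S.~Lovett, G.~Mahajan, C.~Szepesv\'ari and G.~Weisz. Exponential hardness of reinforcement learning with linear function approximation. \emph{COLT}, 2023. Appendix references are to the arXiv version.

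\bibitem[KZW26]{KZW26} Y.~Ke, Z.~Zhang and R.~Wang. Frozen policy iteration: computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.

\bibitem[MGLA00]{MGLA00} M.~Mundhenk, J.~Goldsmith, C.~Lusena and E.~Allender. Complexity of finite-horizon Markov decision process problems. \emph{Journal of the ACM}, 2000.

\bibitem[Mie09]{Mie09} T.~Mie. Short PCPPs verifiable in polylogarithmic time with $O(1)$ queries. \emph{Annals of Mathematics and Artificial Intelligence}, 2009.

\bibitem[MRO26]{MRO26} Z.~Mhammedi, A.~Rakhlin and N.~Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.

\bibitem[Sch03]{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem[Spi96]{Spi96} D.~Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Transactions on Information Theory}, 1996.

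\bibitem[SS85]{SS85} P.~Schweitzer and A.~Seidmann. Generalized polynomial approximations in Markovian decision processes. \emph{Journal of Mathematical Analysis and Applications}, 1985.

\bibitem[SS96]{SS96} M.~Sipser and D.~Spielman. Expander codes. \emph{IEEE Transactions on Information Theory}, 1996.

\bibitem[SS20]{SS20} R.~Shariff and C.~Szepesv\'ari. Efficient planning in large MDPs with weak linear function approximation. \emph{NeurIPS}, 2020.

\bibitem[Tan81]{Tan81} R.~M.~Tanner. A recursive approach to low complexity codes. \emph{IEEE Transactions on Information Theory}, 1981.

\bibitem[VV86]{VV86} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 1986.

\bibitem[WAJ+21]{WAJ21} G.~Weisz, P.~Amortila, B.~Janzer, Y.~Abbasi-Yadkori, N.~Jiang and C.~Szepesv\'ari. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. \emph{COLT}, 2021.

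\bibitem[WAS21]{WAS21} G.~Weisz, P.~Amortila and C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.

\bibitem[WSG22]{WSG22} G.~Weisz, C.~Szepesv\'ari and A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{ALT}, 2022.

\bibitem[WVR17]{WVR17} Z.~Wen and B.~Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. \emph{Mathematics of Operations Research}, 2017.

\bibitem[Zan21]{Zan21} A.~Zanette. Exponential lower bounds for batch reinforcement learning: batch RL can be exponentially harder than online RL. \emph{ICML}, 2021.

\bibitem[Z\'em01]{Zem01} G.~Z\'emor. On expander codes. \emph{IEEE Transactions on Information Theory}, 2001.

\bibitem[Zuc96]{Zuc96} D.~Zuckerman. On unapproximable versions of NP-complete problems. \emph{SIAM Journal on Computing}, 1996.

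\end{thebibliography}

\appendix

\section{An Expander Code with One Symbol per Vertex}\label{app:code}

We use two standard facts. First, on every square number of vertices there is an explicit $8$-regular multigraph whose nontrivial adjacency eigenvalues have absolute value at most $5\sqrt2<8$. This is the Margulis--Gabber--Galil graph \cite[Section 8]{HLW06}.

The second is Rado's theorem. Given a family of finite sets of vectors, one can choose one vector from each set so that the chosen vectors are linearly independent, provided that every $j$ of the sets together span dimension at least $j$. Matroid intersection finds such a choice in polynomial time. Submodular functions can also be minimized in polynomial time. See \cite{Sch03} for all three results.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $n_0=\lceil2\sqrt N\rceil^2\in[4N,9N]$. Take a constant power of the above graph on $n_0$ vertices. Choose the power so that the degree $\Delta=2^\ell$ has $\ell\ge\max(\ell_0,4)$, and so that the normalized adjacency matrix $G_0$ has nontrivial eigenvalues of absolute value at most $1/16$. Splitting $m$ into its constant part and the rest gives
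\begin{equation}\label{eq:mix}
\|G_0m\|_2\le\|m\|_2/16+\|m\|_1/\sqrt{n_0}.
\end{equation}
The matrix $\Delta G_0$ is symmetric, has nonnegative integer entries, and has row sums $\Delta$. So there is a matching of all ports in $[n_0]\times\F$ that matches exactly $\Delta(G_0)_{vu}$ ports of $v$ to ports of $u$. For the diagonal entries we use fixed points.

Let $\mathcal C$ be the linear space of all $x\in\Sigma^{n_0}$ with $x_v(k)=x_u(l)$ whenever $(v,k)\sim(u,l)$. There are at most $\Delta n_0/2$ nontrivial constraints, so
\[
\dim\mathcal C\ge\frac{3\Delta n_0}4-\frac{\Delta n_0}2=\frac{\Delta n_0}4 .
\]
Each port $(v,k)$ defines a linear functional $x\mapsto x_v(k)$ on $\mathcal C$. For a set $D$ of vertices, let $\rk(D)$ be the dimension spanned by the functionals of its ports. Choose $D$ to minimize the submodular function $\rk(D)-|D|$. Comparing with the empty set gives $\rk(D)\le|D|\le n_0$. Let
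\[
\mathcal C'=\{x\in\mathcal C:\ x_v=0\text{ for all }v\in D\}.
\]
Let $E$ be a set of vertices disjoint from $D$. Restricted to $\mathcal C'$, the functionals of its ports span dimension $\rk(D\cup E)-\rk(D)$. This is at least $|E|$, by the choice of $D$. Rado's theorem now gives a port $(v,k_v)$ at each $v\notin D$ such that these functionals are independent on $\mathcal C'$. So the map $x\mapsto(x_v(k_v))_{v\notin D}$ on $\mathcal C'$ is onto. Gaussian elimination gives a linear right inverse, which is our encoding map.

Delete the vertices of $D$, and declare the ports that were matched into $D$ unmatched. Then (a) holds. The number $n$ of remaining vertices satisfies
\[
\frac{3\Delta}4\,n\ge\dim\mathcal C'=\dim\mathcal C-\rk(D)\ge\Big(\frac\Delta4-1\Big)n_0\ge\frac{3\Delta}{16}\,n_0,
\]
where the last step uses $\Delta\ge16$. Hence $N\le n_0/4\le n\le n_0\le9N$. Finally, $G$ is a principal submatrix of $G_0$ and $n\le n_0$, so (b) follows from \eqref{eq:mix}.
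\end{proof}

\section{Refuters from Satisfiability}\label{app:refuter}

For two actions, we use probabilistically checkable proofs of proximity of quasi-linear size, together with efficiently decodable codes.

\begin{theorem}[\cite{BS08,Din07}; see also \cite{Mie09}]\label{thm:pcpp}
For every $\delta>0$ there are constants $q_0$ and $\eta>0$ with the following property. A polynomial-time algorithm turns any Boolean circuit $B$ of size $s$ into a list of $s\cdot\polylog(s)$ constraints, each on at most $q_0$ Boolean variables. The variables are the inputs $u$ of $B$ and auxiliary variables $\pi$.
\begin{enumerate}
\item If $B(u)=1$, a deterministic polynomial-time algorithm computes from $B$ and $u$ a string $\pi$ such that $(u,\pi)$ satisfies every constraint.
\item If $(u,\pi)$ violates less than an $\eta$ fraction of the constraints, then $u$ is within relative Hamming distance $\delta$ of an input accepted by $B$.
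\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{Spi96}]\label{thm:spielman}
There are a constant $\delta>0$ and a polynomial-time constructible family of systematic binary codes $\mathrm{Enc}$ of constant rate, with linear-size encoding circuits, that can be decoded from a $\delta$ fraction of errors in polynomial time.
\end{theorem}

To pass from constraints to pairs of conflicting claims, we use the consistency graph of \cite{FGL96}, amplified by a random disperser as in \cite{Zuc96}.

\begin{proof}[Proof of Proposition~\ref{prop:refuter}]
Assume that $h$ isolates $w^*$. The circuits below can be built whether or not this is so. Symbols are padded with zeros to length $\ell$.

\emph{Case (a).} Let $B(u)$ test that $u=\mathrm{Enc}(w)$ for some $w$ that satisfies $\Phi$ and $h(w)=0$. The code is systematic, and multiplication by a Toeplitz matrix is a polynomial multiplication. So $B$ has size $\nu\cdot\polylog(\nu)$. Its only accepted input is $u^*=\mathrm{Enc}(w^*)$.

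Apply Theorem~\ref{thm:pcpp} with the $\delta$ of Theorem~\ref{thm:spielman}. For a suitable constant $c_1$, this gives $M\le\nu\log^{c_1}\nu\le n$ constraints. Let $\pi^*$ be the string that part 1 of that theorem computes from $u^*$.

For each $v\in[n]$, let $J_v$ consist of $D=\lceil768/\eta\rceil$ constraints, drawn independently and uniformly. Consider the event that some $S$ with $|S|\ge n/256$ has at least $\eta M$ constraints outside $\bigcup_{v\in S}J_v$. By a union bound over $S$ and over the set of missed constraints, its probability is at most
\[
2^n\,2^M\,(1-\eta)^{Dn/256}\le2^{2n}e^{-3n}\le2^{-n}.
\]
Assume that it does not occur. Let $y_v$ consist of the bit $w_i^*$, followed by the values under $(u^*,\pi^*)$ of the distinct variables that occur in $J_v$. This takes at most $1+Dq_0$ bits.

Given $(S,z)$, read each $z_v$ as an assignment to the variables of $J_v$, and use the first case that applies.
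\begin{itemize}
\item Some $z_v$ violates a constraint of $J_v$. Set $\Ch=(v,v)$ and $\Rec=\bot$. Since $y_v$ violates no constraint, $z_v\ne y_v$.
\item Some $z_v$ and $z_{v'}$ give different values to the same variable. Set $\Ch=(v,v')$ and $\Rec=\bot$. Since $y_v$ and $y_{v'}$ are consistent, $z$ differs from $y$ at $v$ or at $v'$.
\item Otherwise, the symbols $z_v$ combine into one partial assignment. Extend it by zeros to $(u,\pi)$. Fewer than $\eta M$ constraints are violated, so $u$ is within distance $\delta$ of $u^*$. Decode $w^*$, and compute $u^*$, $\pi^*$ and $y$. Set $\Rec=y$ and $\Ch=(\min S,\min S)$.
\end{itemize}
This is a $2$-refuter for $y$. It runs in polynomial time given only $\Phi$, $h$, $i$ and the sets $J_v$.

\emph{Case (b).} Draw independent uniform matrices $R_1,\dots,R_n\in\F_2^{768\times\nu}$, and let $y_v=(w_i^*,R_vw^*)$. Fix $w\ne0$ and $S$ with $|S|\ge n/256$. The probability that $R_vw=0$ for all $v\in S$ is at most $2^{-3n}$. So, except with probability $2^{\nu+n-3n}\le2^{-n}$, the map $w\mapsto(R_vw)_{v\in S}$ is injective for every such $S$.

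Let $\Ch(S,z)$ list all of $S$, with repetitions. To compute $\Rec(S,z)$, solve the linear system stating that $R_vw$ equals the corresponding bits of $z_v$ for all $v\in S$. If it has a solution that satisfies $\Phi$ and $h(w)=0$, that solution is $w^*$, and we return $y$. Otherwise we return $\bot$. If $z$ agrees with $y$ on all of $S$, then $w^*$ is the unique solution of the system. So $\Rec=\bot$ implies that $z_v\ne y_v$ for some $v\in S$, as required.

Both cases hold with $\ell_0=\max(769,1+Dq_0)$.
\end{proof}

\section{Upper Bounds}\label{app:upper}

These bounds use known ideas, and we include them to show that the lower bounds are nearly tight. The second is a discounted form of the covering argument in \cite[Appendix B]{KLL23}. The third is the noise-free case of TensorPlan \cite{WAJ21}.

\begin{proposition}
Consider a deterministic MDP with linear $V^*$, and let $\varepsilon\in(0,1/2)$. An $\varepsilon$-good action at $s_0$ can be found using any one of the following:
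\begin{enumerate}
\item $A^{O(H\log(1/\varepsilon))}$ evaluations of the model and arithmetic operations;
\item $A\cdot(dH/\varepsilon)^{O(d)}$ evaluations of the model and features, and arithmetic operations;
\item $O\big(\binom{d+A}{A}AH\log(d/\varepsilon)\big)$ exact queries, with unrestricted computation.
\end{enumerate}
\end{proposition}

\begin{proof}
Rewards are nonnegative. So it suffices to find a finite action sequence from $s_0$ whose discounted return is at least $V^*(s_0)-\varepsilon H$, and to output its first action. Cutting a trajectory after $\tau$ steps loses at most $\gamma^\tau H\le e^{-\tau/H}H$.

For the first bound, try all sequences of length $\lceil H\ln(1/\varepsilon)\rceil$.

For the second, let $\theta'$ range over a grid in $[-1,1]^d$ with spacing $\varepsilon/(4dH)$. For each $\theta'$, follow the policy that maximizes $r(s,a)+\gamma\langle\psi(P(s,a)),\theta'\rangle$ for $\lceil H\ln(2/\varepsilon)\rceil$ steps. Keep the sequence with the best return. Some grid point approximates $V^*$ to within $\varepsilon/4$ at every state. Its policy always picks an action with $Q^*(s,a)\ge V^*(s)-\varepsilon/2$, so it loses at most $\varepsilon H/2$ in total. The truncation loses at most another $\varepsilon H/2$.

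For the third, associate with each state the polynomial
\[
p_s(\theta')=\prod_{a=1}^A\Big(r(s,a)+\big\langle\gamma\psi(P(s,a))-\psi(s),\theta'\big\rangle\Big).
\]
It is determined by $A$ queries, and it vanishes at the true parameter. Maintain a list of states, initially empty. Choose $\theta'\in[-1,1]^d$ to maximize $\langle\psi(s_0),\theta'\rangle$ subject to $p_s(\theta')=0$ for all listed $s$. Starting from $s_0$, take $\tau=\lceil H\ln(d/\varepsilon)\rceil$ steps, each time choosing an action whose factor vanishes at $\theta'$.

If we reach a state $s$ with no such action, add it to the list and start again. Then $p_s(\theta')\ne0$, so $p_s$ lies outside the span of the polynomials already listed. This can happen at most $\binom{d+A}{A}$ times, which is the dimension of the space of polynomials of degree at most $A$ in $d$ variables. If all $\tau$ steps succeed, the discounted return telescopes to
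\[
\langle\psi(s_0),\theta'\rangle-\gamma^\tau\langle\psi(s_\tau),\theta'\rangle\ge V^*(s_0)-\gamma^\tau dH\ge V^*(s_0)-\varepsilon H.\qedhere
\]
\end{proof}

\end{document}
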